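# A SHORT PROOF OF FINITE SWITCHING FOR CONSTANT-COEFFICIENT LINEAR SYSTEMS WITH BOUNDED POLYHEDRAL CONTROLS

Claude

*Autonomous unpublished manuscript*

## Chapter I

## INTRODUCTION

Jizmagian [1], extending a formulation of Dantzig [2], solves control problems for constant-coefficient linear systems with a bounded polyhedral control region by generalized programming. His report leads up to a finite switching theorem [1, Theorems 6.4–6.6]. For linear loss, minimum fuel and minimum time, the optimal control so obtained is piecewise constant with finitely many switches. Neither uniqueness nor Pontryagin's general position condition is assumed.

The difficulty is that the minimum principle may then leave the control undetermined on a whole interval. This report avoids the analysis of such ties. Every linear functional of the final state and the loss, with nonnegative weight on the loss, is minimized by *some* control with at most $K$ switches, where $K$ does not depend on the functional. The controls with at most $K$ switches form a compact set. One separation argument then shows that their mixtures do as well as any measurable control.

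Chapter II defines the problem and describes earlier methods. Chapter III obtains $K$. It also shows that the parametric linear and convex quadratic programs of [1], if solvable at each parameter value, can be solved in finitely many steps.

Chapter IV proves the finite switching theorem and its counterpart for quadratic loss. For linear loss, minimum fuel and minimum time, the whole argument consists of Lemmas 3.1 and 3.2 and that chapter.

Chapter V shows that the controls generated by the algorithm, and their limits, have the same form. For compact convex end sets and a nondegenerate start, it proves that these limits are optimal. Chapter VI gives two examples. No result of [1] is used.

## Chapter II

## OPTIMAL CONTROL

This chapter fixes the notation and reviews the known approaches to finite switching.

### A. The Linear System and the Loss Functionals

Consider

$$\dot x=Fx+Gu,\qquad x(t)\in E^n,\qquad x(0)\in S_0,\qquad x(T)\in S_T,$$

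with constant matrices $F,G$ and convex sets $S_0,S_T$. A control is *admissible* if it is measurable and takes values in the nonempty bounded polyhedron $U=\{v\in E^m\mid Av\ge b\}$. The loss is

$$J=\int_0^T\big[f_0'x+g_0'u+f(u)\big]\,dt,\qquad f(v)=h\sum_i|v_i|+v'Qv,$$

where $h\ge0$, $Q$ is symmetric positive semidefinite, and a prime denotes transposition. Linear loss and minimum fuel have $Q=0$. For minimum time, set $f_0,g_0,f$ equal to zero and minimize $T$.

Let $e_0=(1,0,\dots,0)'\in E^{n+1}$, and put

$$\bar F=\begin{bmatrix}0&f_0'\\0&F\end{bmatrix},\qquad \bar G=\begin{bmatrix}g_0'\\G\end{bmatrix},\qquad \varphi(t,v)=e^{\bar F(T-t)}\bar Gv+f(v)e_0 .$$

Variation of constants gives

$$\begin{bmatrix}J\\x(T)\end{bmatrix}=e^{\bar FT}\begin{bmatrix}0\\x(0)\end{bmatrix}+P(u),\qquad P(u)=\begin{bmatrix}p_0(u)\\p(u)\end{bmatrix}=\int_0^T\varphi(t,u(t))\,dt. \tag{2.1}$$

The map $p$ is linear and the functional $p_0$ is convex.

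### B. Controls with a Bounded Number of Switches

Let $\chi$ be the characteristic polynomial of $-\bar F$, and let $\mathcal E$ be the space of real solutions of $\chi(d/dt)y=0$. It has dimension $n+1$, and its members are combinations of terms $t^\ell e^{st}$. It contains the entries of $e^{\bar F(T-t)}$ by the Cayley–Hamilton theorem. It contains the constants because $\bar F$ is singular.

**Definition 2.1.** An admissible control belongs to $\mathcal U_K$ if there are times $0=t_0\le t_1\le\dots\le t_{K+1}=T$ such that, on each interval $(t_j,t_{j+1})$, the control

- is constant, when $Q=0$;
- has its components in $\mathcal E$, when $Q\ne0$.

Controls equal almost everywhere are identified. A convex combination of $n+1$ members of $\mathcal U_K$ belongs to $\mathcal U_{(n+1)K}$.

### C. Earlier Methods

**Extreme Point Methods [3–5].** Finite switching without general position goes back to Halkin, Levinson and Olech. The shortest earlier route known to me follows Olech. One proves that the reachable set is compact and convex, and writes each of its points as a mixture of extreme points. An induction on dimension identifies each extreme point as a lexicographic minimum. This minimization is moved under the integral sign, and analyticity is then applied. These works also allow time-varying coefficients and obtain vertex-valued controls. Neither is asserted in the theorem of [1] or here.

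**The Dual Method [1].** Jizmagian takes an optimal dual vector and argues that the face which it exposes is a polyhedron. Chapter VI shows that this face can have a curved boundary and that the dual vector need not exist.

**Uniform Switching Bounds [6].** The idea that a uniform bound on switches survives passage to a limit is familiar, notably from Sussmann's bang-bang theorem.

The proof below applies this last idea to Dantzig's columns. It needs no weak compactness, Lyapunov theorem, maximum principle or induction over faces. Its ingredients are classical, and only their arrangement is offered as new. The zero count is of de la Vallée Poussin's type [7], and the convergence argument of Chapter V is that of Kelley [8] and Dantzig [9]. The descriptions of [3–9] are from memory.

## Chapter III

## PARAMETRIC PROGRAMMING

For $\pi=(\pi_0,\dots,\pi_n)'$ with $\pi_0\ge0$, this chapter considers the *subproblem*

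$$\text{minimize }\ \pi'\varphi(t,v)\ \text{ over }v\in U,\qquad 0\le t\le T. \tag{3.1}$$

A control which solves (3.1) for almost every $t$ minimizes $\pi'P(u)$ over all admissible controls.

### A. Linear Loss and Minimum Fuel

**Lemma 3.1.** For an equation $y^{(d)}=\sum_{j<d}a_jy^{(j)}$ with real constant coefficients, there is a number $Z$ such that every nonzero solution has at most $Z$ zeros in $[0,T]$.

**Proof of Lemma 3.1.**

Put $\alpha=\max(1,\sum|a_j|)$. Suppose that a solution $y$ has $d$ zeros in a closed interval $I$ of length $|I|<1/\alpha$. By Rolle's theorem, each of $y,\dots,y^{(d-1)}$ vanishes somewhere in $I$. Let $H$ be the largest absolute value that these functions take on $I$. Their derivatives are bounded there by $\alpha H$, so $H\le\alpha|I|H$. Hence $H=0$ and $y\equiv0$. We may therefore take $Z=(d-1)(\lfloor\alpha T\rfloor+1)$.

Q.E.D.

**Lemma 3.2.** Let $Q=0$. There is a $K$, independent of $\pi$, such that (3.1) has a solution $u_\pi\in\mathcal U_K$.

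**Proof of Lemma 3.2.**

The closed orthants cut $U$ into polytopes, on each of which $\pi'\varphi(t,\cdot)$ is linear. The minimum is therefore attained in the finite set $V$ of their vertices.

The functions $\pi'\varphi(\cdot,v)$, $v\in V$, belong to $\mathcal E$. By Lemma 3.1, any two of them are identical or meet at most $Z$ times. Thus at most $K=\binom{|V|}{2}Z$ points cut $[0,T]$ into intervals on which their order is fixed. On each interval, choose any one minimizing $v\in V$.

Q.E.D.

The same $K$ serves for every shorter horizon.

### B. General Parametric Linear and Quadratic Programs

This section is needed only for quadratic loss and for computation. For $0\le t\le T$, consider either of the programs

$$\min\{\gamma(t)'x\mid Ax=b,\ x\ge0\},\qquad \min\{\gamma(t)'x+x'Qx\mid Ax\ge b,\ x\ge0\}. \tag{3.2}$$

Here $A,b,Q$ denote general data. In the first program $A$ has full row rank, and in the second $Q$ is symmetric positive semidefinite. Assume that an optimum exists for every $t$, and that each $\gamma_i$ solves a homogeneous linear differential equation with real constant coefficients. Multiplying the operators together, and by $d/dt$, places all the $\gamma_i$ and the constants in one solution space, again called $\mathcal E$.

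For the linear program, a *basis* means a feasible basis, and its *test functions* are its relative costs. For the quadratic program, optimality is equivalent to the Kuhn–Tucker conditions

$$w=Mz+q(t),\quad w,z\ge0,\quad w'z=0,\qquad M=\begin{bmatrix}2Q&-A'\\A&0\end{bmatrix},\quad q=\begin{bmatrix}\gamma\\-b\end{bmatrix},$$

where $z$ consists of $x$ and the multipliers. A *basis* is then a basis $B$ of $[I,-M]$ using exactly one of $w_i,z_i$ for each $i$. Its *test functions* are the components of $B^{-1}q(t)$.

A basis is *valid at $t$* if its test functions are nonnegative at $t$. Its basic solution is then optimal. We use one standard fact about a fixed $t$: when an optimum exists, the simplex method [9] or complementary pivoting [10], with a rule against cycling, finds a valid basis in finitely many pivots. As in [1], locating the zeros of a member of $\mathcal E$ counts as a step.

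The procedure is as follows.

> While some $t\in[0,T]$ is uncovered, find a basis valid at $t$. Use it to cover every uncovered time at which it is valid.

**Theorem 3.1.** Under these assumptions, the procedure solves (3.2) in finitely many steps. The solution has at most $\beta Z$ basis changes, where $\beta$ is the total number of test functions and $Z$ is the zero bound for $\mathcal E$. Between changes it is constant for the linear program, and has components in $\mathcal E$ for the quadratic program.

**Proof of Theorem 3.1.**

No basis can be found twice, so the procedure stops. The test functions belong to $\mathcal E$, and those which are not identically zero have at most $\beta Z$ zeros altogether. Between consecutive zeros, each basis is valid everywhere or nowhere. Each such interval is therefore covered by a single basis $B$. On it the basic variables are $B^{-1}b$ or $B^{-1}q(t)$, respectively.

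Q.E.D.

**Corollary 3.1.** Lemma 3.2 holds for every positive semidefinite $Q$, and the procedure computes a suitable $u_\pi$.

**Proof of Corollary 3.1.**

Scale $\pi$ so that $\pi_0$ is $0$ or $1$. In (3.1), write $v=v^+-v^-$ with $v^\pm\ge0$, and replace $|v_i|$ by $v_i^++v_i^-$. Since $h\ge0$, the new program has an optimum, and each of its optima gives one of (3.1). It has the form (3.2), and is taken as a linear program with slack variables when $\pi_0Q=0$. The bounds on $\beta$ and $Z$ do not depend on $\pi$.

Q.E.D.

## Chapter IV

## CHARACTERISTICS OF OPTIMAL CONTROLS

This chapter proves the main theorem. The number $K$ is that of Lemma 3.2, or of Corollary 3.1 when $Q\neq0$.

**Lemma 4.1.** For each $N$, every sequence in $\mathcal U_N$ has a subsequence converging almost everywhere to a member of $\mathcal U_N$. Consequently $P(\mathcal U_N)$ is compact.

**Proof of Lemma 4.1.**

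Pass to a subsequence along which the $N$ switching times converge. If $Q=0$, make the $N+1$ values in $U$ converge as well.

If $Q\ne0$, fix a closed interval of positive length in the interior of each limiting interval that has not collapsed. The corresponding pieces eventually take values in $U$ there. The maximum modulus on such an interval is a norm on the finite-dimensional space $\mathcal E$, so these pieces converge along a subsequence.

In both cases the limit belongs to $\mathcal U_N$, and $P$ converges by bounded convergence.

Q.E.D.

**Theorem 4.1 (Main Theorem).** For every admissible control $u$ there is a convex combination $\hat u$ of at most $n+1$ members of $\mathcal U_K$ which, from the same initial state, reaches the same final state with no greater loss. In particular, when $Q=0$, the control $\hat u$ is piecewise constant with at most $(n+1)K$ switches.

**Proof of Theorem 4.1.**

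The convex hull of a compact subset of $E^{n+1}$ is compact. By Lemma 4.1, the convex set

$$D=\operatorname{conv}P(\mathcal U_K)+\{se_0\mid s\ge0\}$$

is therefore closed. If $P(u)\notin D$, some $\pi$ satisfies $\pi'P(u)<\pi'y$ for all $y\in D$. Letting $s\to\infty$ shows that $\pi_0\ge0$. But then $y=P(u_\pi)$ lies in $D$ and satisfies $\pi'y\le\pi'P(u)$, a contradiction.

Hence there are finitely many $u^i\in\mathcal U_K$ and weights $\mu_i\ge0$ with

$$\sum\mu_i=1,\qquad \sum\mu_i\,p(u^i)=p(u),\qquad \sum\mu_i\,p_0(u^i)\le p_0(u). \tag{4.1}$$

Minimize the last sum over $\mu\ge0$, subject to the $n+1$ equations. A basic optimal solution has at most $n+1$ positive weights. For these weights put $\hat u=\sum\mu_iu^i$. Then $p(\hat u)=p(u)$ by linearity and $p_0(\hat u)\le p_0(u)$ by convexity. Now apply (2.1).

Q.E.D.

Thus, whenever an optimal control exists, one of this form exists. Existence follows from the same compactness.

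**Corollary 4.1.** Let $S_0$ and $S_T$ be closed, with at least one of them bounded. If the problem is feasible, it has an optimal control in $\mathcal U_{(n+1)K}$. This includes the minimum time problem, with $K$ computed for any feasible horizon $T$.

**Proof of Corollary 4.1.**

By Theorem 4.1, take a minimizing sequence with controls in $\mathcal U_{(n+1)K}$. For minimum time, take horizons $T_k\le T$ decreasing to the infimum, and prolong the last piece of each control to $T$.

The initial states are bounded, because $U$ and one of the end sets are bounded. By Lemma 4.1, the initial states and controls converge along a subsequence. The trajectories then converge uniformly, and the losses converge. The limit meets the end conditions and attains the infimum.

Q.E.D.

**Remark.** If $F$ has real eigenvalues, one may take $Z=n$. Indeed, by Rolle's theorem each factor $d/dt-s=e^{st}(d/dt)e^{-st}$ of $\chi(d/dt)$ removes at most one zero, and a nonzero function annihilated by such a factor has none. If the linear subproblem has an $a\times c$ matrix in standard form, Theorems 3.1 and 4.1 then give at most $n(n+1)(c-a)\binom ca$ switches. This implies the bound of [1, Proposition 6.5].

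## Chapter V

## THE GENERALIZED PROGRAMMING ALGORITHM

It remains to show that the algorithm itself produces controls of the above form.

### A. Formulation

A *column* is a triple $\xi=(x^0,x^1,u)$ with $x^0\in S_0$, $x^1\in S_T$ and $u$ admissible. Let $J(\xi)$ be the loss of $u$ starting from $x^0$, and let $r(\xi)=x(T)-x^1$. The control problem is to find $J^*=\inf\{J(\xi)\mid r(\xi)=0\}$. The *master program* for columns $\xi^1,\dots,\xi^k$ is

$$J^k=\min\Big\{\sum\mu_iJ(\xi^i)\ \Big|\ \sum\mu_ir(\xi^i)=0,\ \ \sum\mu_i=1,\ \ \mu\ge0\Big\}. \tag{5.1}$$

The *generalized program* minimizes over the choice of columns as well.

It is equivalent to the control problem. A column with $r(\xi)=0$ is feasible for (5.1) by itself. Conversely, $r$ is linear and $J$ is convex, so a feasible $\mu$ gives a column $\sum\mu_i\xi^i$ with $r=0$ and loss at most $\sum\mu_iJ(\xi^i)$.

From now on, $S_0$ and $S_T$ are compact, so that $J$ and $r$ are bounded. This includes the fixed end points used in the optimization phase of [1].

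By (2.1), minimizing $\pi_0J+\lambda'r$ over all columns splits into linear minimizations over $S_0$ and $S_T$ and the subproblem (3.1) with $\pi=(\pi_0,\lambda)$. The subproblem is solved as in Chapter III. Take $K$ large enough for all these solutions.

We shall twice use the fact that a bounded sequence $c^k$ in Euclidean space satisfies

$$\min_{i\le k}|c^i-c^{k+1}|\to0. \tag{5.2}$$

Otherwise infinitely many of its terms would be separated from one another by a fixed positive distance.

### B. Generation of a Feasible Solution

Call a finite set of columns a *nondegenerate start* if $0$ is interior to the convex hull of their vectors $r(\xi^i)$.

**Proposition 5.1.** Suppose that the values of $r$ include the closed ball of a given radius $\rho>0$ about $0$. Then finitely many linear programs and column minimizations yield a nondegenerate start with controls in $\mathcal U_K$.

**Proof of Proposition 5.1.**

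Let $z$ be one of the $2n$ points on the coordinate axes at distance $\rho$ from $0$. Begin with any column whose control is constant. Let $w^k$ be the $\ell^1$ distance from $z$ to the convex hull of $r(\xi^1),\dots,r(\xi^k)$. Linear programming duality gives $\lambda$ with

$$|\lambda|_\infty\le1,\qquad w^k=\min_{i\le k}\lambda'[r(\xi^i)-z].$$

Choose $\xi^{k+1}$ to minimize $\lambda'r$. Then $\lambda'r(\xi^{k+1})\le\lambda'z$, so $w^k\le\min_{i\le k}|r(\xi^i)-r(\xi^{k+1})|_1$. This tends to zero by (5.2). Stop when $w^k<\rho$.

Collect the columns from all $2n$ runs. For any $\lambda\ne0$, some $z$ has $\lambda'z=-\rho|\lambda|_\infty$, and the point $y$ of the hull found near that $z$ has $\lambda'y<0$. Hence $0$ is interior to the hull.

Q.E.D.

### C. Generation of an Optimal Solution

Begin with columns for which (5.1) is feasible and whose controls lie in $\mathcal U_K$. Enlarging $K$ accommodates any starting controls of the form in Definition 2.1. The general iteration has two steps.

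**Step I.** Find a basic optimal solution $\mu$ of (5.1), and put $\hat\xi^k=\sum\mu_i\xi^i$. Linear programming duality gives $\lambda^k$ such that

$$J^k=\min_{i\le k}L_k(\xi^i),\qquad\text{where }L_k=J+(\lambda^k)'r.$$

**Step II.** Find a column $\xi^{k+1}$ minimizing $L_k$, and put $\delta^k=L_k(\xi^{k+1})-J^k\le0$. Stop if $\delta^k=0$. Otherwise adjoin this column and repeat.

**Theorem 5.1.** Let $S_0$ and $S_T$ be compact and convex.

(a) Each $\hat\xi^k$ is feasible, the values $J^k$ do not increase, and

$$J^k+\delta^k\le J^*\le J(\hat\xi^k)\le J^k.$$

In particular, $\hat\xi^k$ is optimal if the algorithm stops.

(b) The controls of the $\hat\xi^k$, and all their subsequential limits almost everywhere, belong to $\mathcal U_{(n+1)K}$.

(c) If the start is nondegenerate and the algorithm does not stop, then $\delta^k\to0$. Every subsequence of $\hat\xi^k$ then has a further subsequence converging to an optimal solution.

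**Proof of Theorem 5.1.**

(a) If $r(\xi)=0$, then $J(\xi)=L_k(\xi)\ge J^k+\delta^k$. Feasibility and the other two inequalities were shown in Section A. Adjoining a column cannot raise the minimum in (5.1).

(b) A basic solution has at most $n+1$ positive weights. For the limits, apply Lemma 4.1.

(c) Let the hull of the starting vectors $r(\xi^i)$ contain a closed ball of radius $\sigma>0$ about $0$. For each $k$, some starting column has $(\lambda^k)'r(\xi^i)\le-\sigma|\lambda^k|$. Hence $J^k\le J(\xi^i)-\sigma|\lambda^k|$, and the $\lambda^k$ are bounded. With $c^i=(J(\xi^i),r(\xi^i))$, relation (5.2) gives

$$0\le-\delta^k=\min_{i\le k}\big[L_k(\xi^i)-L_k(\xi^{k+1})\big]\le(1+|\lambda^k|)\min_{i\le k}|c^i-c^{k+1}|\to0.$$

By (a), $J(\hat\xi^k)\to J^*$. Lemma 4.1 and the compactness of the end sets supply convergent subsequences, and each limit has $r=0$ and $J=J^*$.

Q.E.D.

For minimum time, [1] solves feasibility programs for varying horizons. Basic solutions of the programs in Section B also mix at most $n+1$ controls. The proof of Corollary 4.1 therefore applies to any feasible controls so obtained whose horizons decrease to the minimum time.

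### D. Relation to Pontryagin's Conditions

Let $\lambda^*$ be the last $\lambda^k$ if the algorithm stops, or a limit point of the $\lambda^k$ in case (c). Put $\pi=(1,\lambda^*)$. From $L_k\ge J^k+\delta^k$ we obtain $J+(\lambda^*)'r\ge J^*$, with equality at every optimal solution.

Thus every optimal control $u$ minimizes $\pi'P$. Comparison with $u_\pi$ shows that it solves (3.1) almost everywhere. This is Pontryagin's maximum condition with adjoint $\psi(t)'=-\pi'e^{\bar F(T-t)}$.

By (4.1), $\sum\mu_i\pi'P(u^i)\le\pi'P(u)$, so each $u^i$ of positive weight also minimizes $\pi'P$. The optimal control of Theorem 4.1 is therefore a mixture of at most $n+1$ solutions of the subproblem for this one dual vector, as asserted in [1, Theorems 6.4 and 6.5].

## Chapter VI

## EXAMPLES

Two examples show why Theorem 4.1 uses all vectors $\pi$ rather than one optimal dual vector. Both concern

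$$\dot x_1=x_2,\qquad \dot x_2=u,\qquad |u|\le1,\qquad x(0)=0,\qquad J=\int_0^T|u|\,dt.$$

For $\pi_0=1$, the subproblem minimizes $|v|+\gamma(t)v$, where $\gamma(t)=\pi_1(T-t)+\pi_2$.

**A face which is not a polyhedron.** Let $T=1$ and $x(1)=(1/3,1/2)$. The control $u=1-t$ is feasible, and it is optimal because $J\ge x_2(1)=1/2$. It solves the subproblem only when $\gamma\equiv-1$. Every control with values in $[0,1]$ then solves it too. The vectors $P$ of these controls fill the set

$$\{(s,y,s)\mid 0\le s\le1,\ \ s^2/2\le y\le s-s^2/2\},$$

whose two boundary arcs come from spending the fuel as late or as early as possible.

This set has infinitely many extreme points, so the finite description in [1, Propositions 6.1 and 6.2] fails. The finite switching conclusion still holds: the control equal to $1$ on $(1/12,7/12)$ and to $0$ elsewhere is optimal.

**No dual vector with $\pi_0=1$.** Let $T=2$ and $x(2)=(1,0)$. Since $x_1(2)-x_2(2)=\int_0^2(1-t)u\,dt$, the only feasible control is $u=\operatorname{sgn}(1-t)$. A solution of the subproblem vanishes wherever $|\gamma|<1$, so it cannot pass directly from $1$ to $-1$. Theorem 4.1 and Corollary 4.1 apply to this problem without change.
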